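# Almost Global Position Control of VTOL UAVs by Memoryless Feedback of GPS and Magnetometer Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a VTOL UAV whose inputs are the thrust and the angular velocity and whose attitude is not measured. Roberts and Tayebi regulated its position with a dynamic controller that uses GPS, a magnetometer and an accelerometer, and whose gains depend on the initial condition. We show that a smooth, time-invariant, memoryless function of the position, the velocity and the magnetometer reading suffices. With fixed gains and bounded positive thrust, it makes a prescribed hover position and heading almost globally asymptotically stable and locally exponentially stable. The magnetic field is assumed constant, known and not vertical. The aerodynamic force may be any unknown, dissipative, continuously differentiable function of the state that obeys a known linear-plus-quadratic bound in the speed. No condition is imposed along the closed-loop trajectory. The condition that the field is not vertical is necessary for time-invariant stabilization of a hover equilibrium.

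*Key words:* VTOL UAV, vector measurements, static output feedback, almost global stability.

## 1 Introduction

Position control of vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) is well understood when the attitude is available. Continuous designs reach large or almost global domains of attraction (Hua et al., 2009; Roza and Maggiore, 2014), and hybrid designs are global (Naldi et al., 2017; Martins et al., 2026). In practice the attitude must be inferred from other signals. Body-frame measurements of two known inertial vectors can replace it in the control law; see arXiv:2512.03605 for a recent design. A standard sensor set, however, provides only one such vector, the magnetic field. The accelerometer measures the apparent acceleration, whose inertial coordinates are unknown.

Velocity-aided observers address this difficulty. High-gain constructions give semiglobal results (Hua, 2010; Grip et al., 2012; Berkane and Tayebi, 2017), and van Goor et al. (2023, 2025) obtained almost global convergence. These are estimation theorems. Their hypotheses, such as bounded velocity and excitation of the apparent acceleration, concern the trajectory, and would have to be verified once the loop is closed.

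The closest closed-loop result that we know is that of Roberts and Tayebi (2011). Their controller feeds back GPS, magnetometer and accelerometer signals with the help of a three-state filter, and it regulates the position despite an unknown dissipative drag. Its gains are selected after the initial condition is given. The theorem also assumes that, along the closed-loop solution, the apparent acceleration stays uniformly away from the line of the magnetic field.

In this paper we treat the same vehicle model and the same constant-reference problem. We assume a nonvertical magnetic field and a dissipative, continuously differentiable drag with a known growth bound. The proposed law

1. achieves almost global asymptotic stability and local exponential stability with one choice of gains;
2. has no internal state and does not depend on time;
3. does not use the accelerometer;
4. needs no noncollinearity or excitation condition along the trajectory;
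5. regulates the heading as well, and admits drag that depends on the attitude or has a linear part.

To our knowledge, no earlier controller for this problem has the first two properties together. The price is a tighter limit on the position gains and a rotational transient that may be large; see Section 4.

The magnetometer leaves one angle unknown, namely a rotation about the field line. We turn the thrust about that line by an angle proportional to a Lyapunov function of the translational motion. Growth of this function then drives the thrust to its correct direction, where the growth must stop. Searching over an unknown control direction goes back to Nussbaum (1983) and Mårtensson (1985), and Scheinker and Krstić (2014) place a cost function in the phase of an input. The small threshold in our law resembles the dead zone of Ilchmann and Ryan (1994). Those schemes use a controller state or a clock, whose role is played here by the orientation of the vehicle itself. The saturated position law and its energy function are taken from Roberts and Tayebi (2011).

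## 2 Background

Section 2.1 introduces attitude coordinates adapted to a single vector measurement. Section 2.2 collects the properties of the saturation function.

### 2.1 Attitude Representation

The matrix $R\in SO(3)$ maps inertial coordinates to body coordinates. It satisfies $\dot R=-S(\omega)R$, where $S(x)y=x\times y$. Let $e_3=(0,0,1)^{\mathsf T}$, let $r$ be a fixed inertial unit vector, and put $b=Rr$. The rotation $T(s)=\exp(sS(r))$ about $r$ satisfies

$$
\|(T(s)-I)u\|=2|\sin(s/2)|\,\|r\times u\|\le |s|\,\|u\| . \tag{1}
$$

A unit vector other than $\pm e_3$ is determined by its *height* (third component) and its *azimuth* about $e_3$. Let $\beta$ and $\psi$ be the height and azimuth of $b$. The azimuth is defined on

$$
\mathcal U=\{R\in SO(3): Rr\neq\pm e_3\},
$$

whose complement consists of two circles.

**Lemma 1.** *Let $P\in SO(3)$ satisfy $Pr=e_3$. For each $R\in\mathcal U$ there is a unique $\theta$ modulo $2\pi$ such that*

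$$
R^{\mathsf T}e_3=T(\theta)P^{\mathsf T}b. \tag{2}
$$

*The map $R\mapsto(\beta,\psi,\theta)$ is a diffeomorphism of $\mathcal U$ onto $(-1,1)\times S^1\times S^1$. If $\omega=\alpha_1\,e_3\times b+\alpha_2(b-e_3)+\alpha_3 b$, then*

$$
\dot\beta=(1-\beta^2)\alpha_1,\qquad \dot\psi=\alpha_2,\qquad \dot\theta=\alpha_3. \tag{3}
$$

**Proof.** The unit vector $z=PR^{\mathsf T}e_3$ has height $r^{\mathsf T}R^{\mathsf T}e_3=\beta$. Since $PT(\theta)P^{\mathsf T}=\exp(\theta S(e_3))$, equation (2) says that $z$ has azimuth $\psi+\theta$. Conversely, $(\beta,\psi,\theta)$ determines $b$ and $z$. Then $R$ is the unique rotation taking the noncollinear pair $(r,P^{\mathsf T}z)$ to $(b,e_3)$, and it depends smoothly on these pairs.

The rotation $PR^{\mathsf T}$ takes $b$ to $e_3$ and $e_3$ to $z$. Hence

$$
\begin{aligned}
\dot b&=b\times\omega=\alpha_1(e_3-\beta b)+\alpha_2\,e_3\times b,\\
\dot z&=(PR^{\mathsf T}\omega)\times z=\alpha_1(e_3-\beta z)+(\alpha_2+\alpha_3)\,e_3\times z .
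\end{aligned}
$$

The terms in $\alpha_1$ change the heights and leave the azimuths fixed, which gives (3). ∎

Thus $\theta$ cannot be measured, but its rate can be assigned exactly.

### 2.2 Bounded Functions

For $u\in\mathbb R^3$ let $\langle u\rangle=(1+\|u\|^2)^{1/2}$ and $h(u)=u/\langle u\rangle$. The map $h$ is a diffeomorphism onto the open unit ball. Its Jacobian $\phi(u)$ is symmetric, with eigenvalues $\langle u\rangle^{-1},\langle u\rangle^{-1},\langle u\rangle^{-3}$. With $W(u)=u^{\mathsf T}h(u)$ we have

$$
\|h(u)\|^2\le W(u),\qquad \langle u\rangle^{-3}\ge 1-\tfrac32W(u),\qquad \|u\|\le W(u)+\sqrt{W(u)} . \tag{4}
$$

The second inequality follows from Bernoulli's inequality for $\langle u\rangle^{-3}=(1-\|h(u)\|^2)^{3/2}$. The third follows from $\|u\|^2\le W(u)(1+\|u\|)$.

## 3 Position Control Using GPS and Magnetometer Measurements

Sections 3.1 and 3.2 give the model and the assumptions. Section 3.3 converts a desired acceleration into a thrust and a desired magnetometer reading. Section 3.4 defines the attitude errors, and Section 3.5 contains the control law and the main theorem.

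### 3.1 Equations of Motion

The position $p$ and velocity $v$ are expressed in the inertial frame, and

$$
\dot p=v,\qquad \dot v=ge_3-u_tR^{\mathsf T}e_3+\delta+w,\qquad \dot R=-S(\omega)R . \tag{5}
$$

The inputs are the thrust per unit mass $u_t$ and the angular velocity $\omega$. The aerodynamic acceleration $\delta$ and the additional disturbance $w$ are unknown continuous functions of $(t,p,v,R)$. The outputs are $p$, $v$ and the normalized magnetometer reading $b=Rr$.

For $w=0$ these are the equations of motion of Roberts and Tayebi (2011). As in that paper, the inner loop that realizes $\omega$ is taken to be ideal.

### 3.2 Problem Formulation

Let $p_r$ be a constant position, and let $R_r\in SO(3)$, with $R_re_3=e_3$, specify a heading. Put $e_p=p-p_r$. We seek functions $u_t$ and $\omega$ of $(p,v,b)$ that stabilize $(p,v,R)=(p_r,0,R_r)$.

**Assumption 1.** The field direction $r$ is constant and known, and $G:=g\|r\times e_3\|>0$.

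**Assumption 2.** For a known constant $c\ge0$ and all $(t,p,v,R)$,

$$
v^{\mathsf T}\delta\le0,\qquad \|\delta\|\le c\|v\|\langle v\rangle . \tag{6}
$$

Both assumptions are implied by those of Roberts and Tayebi (2011). Their drag is dissipative and bounded by $c_1\|v\|^2$. Their apparent acceleration tends to $-ge_3$, so their uniform noncollinearity condition forces $G>0$.

The next assumption is used only to show that the exceptional initial conditions form a closed null set. It holds for every time-independent $C^1$ function $\delta(p,v,R)$.

**Assumption 3.** The Jacobian of $\delta$ with respect to the state exists and is jointly continuous. Its continuity in the state is uniform with respect to $t$.

### 3.3 Desired Magnetometer Reading and Thrust Extraction

Fix gains $k_p,k_v,\kappa>0$ with $k_p+k_v<G$. From now on, $C$ and $C_1,C_2,\dots$ denote positive constants that depend only on

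$$
g,\ r,\ c,\ k_p,\ k_v,\ \kappa . \tag{7}
$$

The value of the unnumbered constant $C$ may change from one occurrence to the next.

For $x=(\xi,v)\in\mathbb R^6$ define

$$
\begin{aligned}
\mu_d(x)&=-k_ph(\xi)-k_vh(v),\qquad F(x)=ge_3-\mu_d(x),\\
V(x)&=k_p(\langle\xi\rangle-1)+\tfrac12\|v\|^2+a\,h(\xi)^{\mathsf T}h(v),\\
D(x)&=\|h(\xi)\|^2+W(v),
\end{aligned} \tag{8}
$$

where

$$
A=1+\tfrac32k_p+(c+k_v)+\frac{(c+k_v)^2}{2k_p},\qquad a=\frac{k_v}{2A},\qquad \lambda=\frac{ak_p}{2}.
$$

The cross term in $V$ is the usual device for making an energy function strictly decreasing.

**Lemma 2.** *For all $x$,*

$$
\begin{gathered}
D(x)\ge\tfrac12\min\{1,\|x\|^2\},\qquad C^{-1}\min\{1,\|x\|^2\}\le V(x)\le C\|x\|^2,\\
\|\nabla V(x)\|\le C\min\{\|x\|,\langle v\rangle\}.
\end{gathered} \tag{9}
$$

*If $\delta$ satisfies (6) and $\|d\|\le\lambda/4$, then*

$$
\nabla_\xi V^{\mathsf T}v+\nabla_vV^{\mathsf T}(\mu_d+\delta+d)\le-\frac\lambda2D+\frac4\lambda\|d\|^2 . \tag{10}
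$$

**Proof.** Write $m=\|h(\xi)\|<1$ and $W=W(v)$. We have $A\ge k_v$, $A\ge\frac32k_p$ and $A\ge1+k_v^2/(2k_p)\ge k_v\sqrt{2/k_p}$. Hence $a\le\frac12$, $\lambda\le k_v/2$ and $a\le\sqrt{k_p}/2$.

Since $\langle\xi\rangle-1\ge m^2/2$ and $am\|v\|\le\frac14(k_pm^2+\|v\|^2)$, we get $V\ge\frac14(k_pm^2+\|v\|^2)$. The lower bounds in (9) now follow from $m^2+\|h(v)\|^2\ge\|x\|^2/(1+\|x\|^2)$. The upper bounds follow from $V(0)=0$ and

$$
\nabla_\xi V=k_ph(\xi)+a\phi(\xi)h(v),\qquad \nabla_vV=v+a\phi(v)h(\xi).
$$

For $d=0$, the left side of (10) equals $-k_vW+v^{\mathsf T}\delta+aE$, where

$$
\begin{aligned}
E&=h(v)^{\mathsf T}\phi(\xi)v+h(\xi)^{\mathsf T}\phi(v)(\mu_d+\delta)\\
&\le W-k_pm^2\langle v\rangle^{-3}+(c+k_v)m\|v\|\\
&\le W-k_pm^2+\tfrac32k_pW+(c+k_v)\big(W+m\sqrt W\big)\\
&\le AW-\tfrac12k_pm^2 .
\end{aligned}
$$

Here we used (6), then (4), then Young's inequality. The left side of (10) is therefore at most $-\lambda D$ when $d=0$. Finally, (4) gives $\|\nabla_vV\|\le D+2\sqrt D$, so the contribution of $d$ is at most $\frac\lambda4D+\frac\lambda4D+\frac4\lambda\|d\|^2$. ∎

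Suppose that the thrust vector $F$ is applied after an erroneous rotation $T(s)$. If $2G|\sin(s/2)|<k_p$, the vehicle can still hover, at

$$
\bar\xi(s)=h^{-1}\!\left(\frac{(T(-s)-I)ge_3}{k_p}\right).
$$

The function $\bar\xi$ is smooth, $\bar\xi(0)=0$, and

$$
T(s)F(\bar\xi(s),0)=ge_3,\qquad \|h(\bar\xi(s))\|=\frac{2G}{k_p}|\sin(s/2)| . \tag{11}
$$

Choose a parameter $\varepsilon\in(0,\frac12]$ and set

$$
\vartheta_\varepsilon=2\arcsin\frac{k_p\varepsilon}{2G},\qquad \xi=e_p+\bar\xi(-\vartheta_\varepsilon),\qquad x_r=(\bar\xi(-\vartheta_\varepsilon),0). \tag{12}
$$

Thus $x=(\xi,v)$ is measured, and $x=x_r$ means $p=p_r$ and $v=0$. Note that $\vartheta_\varepsilon<2\varepsilon$ and $\|\bar\xi(\pm\vartheta_\varepsilon)\|=\varepsilon/\sqrt{1-\varepsilon^2}<2\varepsilon$.

The thrust and the desired magnetometer reading are

$$
u_t=\|F(x)\|,\qquad b_d=P\,T(\kappa V(x))\,\frac{F(x)}{\|F(x)\|}, \tag{13}
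$$

with the constant matrices

$$
P=R_rH\,T\big(-\vartheta_\varepsilon-\kappa V(x_r)\big),\qquad H=\frac{2(r+e_3)(r+e_3)^{\mathsf T}}{\|r+e_3\|^2}-I . \tag{14}
$$

The half-turn $H$ exchanges $r$ and $e_3$. Hence $Pr=e_3$, and we use this $P$ in Lemma 1.

Since $\|\mu_d\|<k_p+k_v<G\le g$, we have $0<g-k_p-k_v<u_t<2g$ and

$$
\|e_3\times b_d\|=\frac{\|r\times F\|}{u_t}\ge\frac{G-k_p-k_v}{2g}.
$$

The height $\beta_d$ and azimuth $\psi_d$ of $b_d$ are therefore smooth functions of $x$. Using also (9), we obtain

$$
|\beta_d|\le\beta_0<1,\qquad \|\nabla\beta_d\|+\|\nabla\psi_d\|\le C\langle v\rangle, \tag{15}
$$

where $\beta_0$ depends only on (7). Put $\beta_1=(1+\beta_0)/2$ and $m_0=1-\beta_1^2$.

### 3.4 Attitude Error

The azimuth of $b$ may settle near $\psi_d$ or, exceptionally, near $\psi_d+\pi$. To cover both cases, for $j\in\{0,1\}$ define

$$
\zeta=(\zeta_1,\zeta_2)=(\beta-\beta_d,\ \psi-\psi_d-j\pi),\qquad \theta_j=\theta+j\pi,\qquad \vartheta=\theta_j+\kappa V(x). \tag{16}
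$$

We take $\zeta_2\in(-\pi,\pi]$. Along a solution, $\theta_j$ is lifted to a continuous real function.

The map $(\beta,\psi)\mapsto b$ is Lipschitz on $|\beta|\le\beta_1$. On that set $\|b-\exp(j\pi S(e_3))b_d\|\le C\|\zeta\|$, and (2) and (13) give

$$
u_tR^{\mathsf T}e_3=T(\vartheta)F(x)-\Delta,\qquad \|\Delta\|\le C\|\zeta\| . \tag{17}
$$

Consequently,

$$
\dot\xi=v,\qquad \dot v=\mu_d(x)+\delta+d,\qquad d=(I-T(\vartheta))F(x)+\Delta+w . \tag{18}
$$

The error $\zeta$ is measured. The angle $\vartheta$ is the unmeasured misalignment of the thrust.

### 3.5 Position Controller

The thrust is given by (13), and the angular velocity by

$$
\begin{aligned}
\omega&=k\langle v\rangle^3\Big(\big[e_3^{\mathsf T}(b_d-b)\big]\,e_3\times b+\big[e_3^{\mathsf T}(b\times b_d)\big](b-e_3)\Big)+\nu(x)\,b,\\
\nu(x)&=\frac{\kappa\lambda}{2}\big(D(x)-\varepsilon^2\big).
\end{aligned} \tag{19}
$$

Both inputs are smooth functions of $(p,v,b)$, defined everywhere.

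**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $k_p,k_v,\kappa>0$ with $k_p+k_v<G$. There are positive constants $\bar\varepsilon,\bar k,C_*$, depending only on (7), with the following property. For all $0<\varepsilon\le\bar\varepsilon$, all $k\ge\bar k/\varepsilon$ and every target $(p_r,R_r)$, the system (5) under the control law (13), (19) satisfies*

$$
0<g-k_p-k_v\le u_t\le g+k_p+k_v,
$$

*and the following statements hold.*

*(a) If $\|w\|\le\lambda\varepsilon/8$, all maximal solutions exist for $t\ge0$. Every solution with $R(0)\in\mathcal U$ is bounded, has bounded inputs, and satisfies $\limsup_{t\to\infty}\|(e_p,v)\|\le C_*\varepsilon$.*

*(b) If $w=0$, every solution with $R(0)\in\mathcal U$ converges to one of four hover equilibria, which do not depend on $\delta$. One of them is $(p_r,0,R_r)$, and it is locally exponentially stable.*

*(c) If $w=0$ and Assumption 3 holds, the initial conditions whose solutions do not converge to $(p_r,0,R_r)$ form a closed set of measure zero in $\mathbb R^6\times SO(3)$. Thus $(p_r,0,R_r)$ is almost globally asymptotically stable.*

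**Proof.** We decrease $\bar\varepsilon\le\frac12$ and increase $\bar k$ finitely many times, each time in a way that depends only on (7). Steps 1–3 assume $\|w\|\le\lambda\varepsilon/8$, and Steps 4–6 assume $w=0$.

*Step 1: the measured error becomes small.* The thrust bounds follow from $\|\mu_d\|<k_p+k_v$. By (6),

$$
\tfrac{d}{dt}\langle v\rangle=h(v)^{\mathsf T}\dot v\le3g+\lambda,
$$

so no solution escapes in finite time. Moreover $\|\dot x\|\le C\langle v\rangle^2$, and (15) gives

$$
|\dot\beta_d|+|\dot\psi_d|\le C\langle v\rangle\|\dot x\|\le C_1\langle v\rangle^3 . \tag{20}
$$

By Lemma 1, the closed-loop attitude dynamics on $\mathcal U$ are

$$
\begin{aligned}
\dot\beta&=-k\langle v\rangle^3(1-\beta^2)(\beta-\beta_d),\\
\dot\psi&=-k\langle v\rangle^3\sqrt{(1-\beta^2)(1-\beta_d^2)}\,\sin(\psi-\psi_d),\\
\dot\theta&=\nu(x).
\end{aligned} \tag{21}
$$

Let $R(0)\in\mathcal U$. While $|\beta|\ge\beta_1$, the function $\operatorname{artanh}|\beta|$ decreases at a rate of at least $k(\beta_1-\beta_0)$. So $R$ stays in $\mathcal U$, and $|\beta|\le\beta_1$ from some time on. After that time, $1-\beta^2$ and the square root in (21) are both at least $m_0$.

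Put $\sigma=2C_1/(m_0k)$, which is at most $\frac12$ for large $\bar k$, and put $\chi=\psi-\psi_d$. By (20) and (21),

$$
\begin{aligned}
|\beta-\beta_d|\ge\sigma&\ \Longrightarrow\ \tfrac{d}{dt}|\beta-\beta_d|\le-C_1,\\
|\sin\chi|\ge\sigma&\ \Longrightarrow\ \tfrac{d}{dt}\cos\chi\ge C_1\sigma .
\end{aligned}
$$

Hence eventually $|\beta-\beta_d|\le\sigma$. Also, $\cos\chi$ passes through the interval $[-\sqrt{1-\sigma^2},\sqrt{1-\sigma^2}]$ at most once, and does so in finite time. It follows that there are $j\in\{0,1\}$ and $t_1\ge0$ such that $\|\zeta\|\le C/k$ for all $t\ge t_1$. Fix this $j$. Since $k\ge\bar k/\varepsilon$, a large $\bar k$ ensures, by (17), that

$$
\|\zeta\|\le\varepsilon,\qquad \|\Delta+w\|\le\lambda\varepsilon/4\qquad(t\ge t_1). \tag{22}
$$

*Step 2: the misalignment is bounded above.* Suppose that $\vartheta(t)\in2\pi\mathbb Z$ at some $t\ge t_1$. Then $d=\Delta+w$ in (18), and (10) and (22) give

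$$
\dot\vartheta=\nu+\kappa\dot V\le\frac{\kappa\lambda}2(D-\varepsilon^2)-\frac{\kappa\lambda}2D+\frac{\kappa\lambda\varepsilon^2}{4}=-\frac{\kappa\lambda\varepsilon^2}{4}<0 .
$$

So $\vartheta$ cannot reach a multiple of $2\pi$ from below, and it is bounded above. Since $V\ge0$, the function $\theta_j\le\vartheta$ is bounded above as well.

*Step 3: the solution ends in a small neighborhood of the target.* For integers $i\ge t_1$ let $I_i=[i,i+1]$. Call $I_i$ *quiet* if $\int_{I_i}D\,dt\le2\varepsilon^2$. If $I_i$ is not quiet, then $\dot\theta_j=\nu$ gives

$$
\theta_j(i+1)-\theta_j(i)>\kappa\lambda\varepsilon^2/2 . \tag{23}
$$

By Step 2 there are therefore infinitely many quiet intervals.

Let $I_i$ be quiet. We have $\|\dot x\|\le C$ whenever $\|x\|\le1$. If $\|x\|\ge1$ somewhere in $I_i$, then $\|x\|\ge\frac12$, and hence $D\ge\frac18$, on a subinterval of length at least $1/C$. This is impossible for small $\bar\varepsilon$. Thus $\|x\|<1$ on $I_i$, and (9) gives

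$$
\int_{I_i}\|x\|^2dt\le4\varepsilon^2,\qquad \int_{I_i}\|x\|\,dt\le2\varepsilon,\qquad \int_{I_i}|\dot\theta_j|\,dt\le\tfrac32\kappa\lambda\varepsilon^2 . \tag{24}
$$

In particular, $|\vartheta-\theta_j(i)|\le C(\varepsilon^2+\|x\|^2)$ on $I_i$. Put $d_i=(I-T(\theta_j(i)))ge_3$. By (6), (18) and (22), we have $\|\dot v-d_i\|\le C(\|x\|+\varepsilon)$ on $I_i$. Integrating over $[t,t+\frac12]$ and using (24),

$$
\tfrac12\|d_i\|\le\|v(t)\|+\|v(t+\tfrac12)\|+C\varepsilon,\qquad t\in[i,i+\tfrac12].
$$

A second integration, with respect to $t$, yields $\|d_i\|\le C\varepsilon$. By (1), $\|d_i\|=2G|\sin(\theta_j(i)/2)|$. Together with (24), this gives an integer $n_i$ such that

$$
|\theta_j-2\pi n_i|\le C_2\varepsilon\quad\text{on }I_i . \tag{25}
$$

Take $C_2\bar\varepsilon<\pi$.

If $i<i'$ are consecutive quiet indices, (23) gives

$$
\theta_j(i+1)\le\dots\le\theta_j(i'), \tag{26}
$$

where the arguments run through the integers. With (25), this implies $n_i\le n_{i'}$. The integers $n_i$ are thus nondecreasing and bounded above, so they are eventually constant. Change the lift of $\theta_j$ so that this constant is zero.

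By (25) and (26), $|\theta_j(i)|\le C_2\varepsilon$ for all large integers $i$, quiet or not. Since $\dot\theta_j\ge-\kappa\lambda\varepsilon^2/2$, we have

$$
\theta_j(i)-C\varepsilon^2\le\theta_j(t)\le\theta_j(i+1)+C\varepsilon^2\qquad(t\in I_i).
$$

Hence, for all large $t$,

$$
|\theta_j|\le C\varepsilon,\qquad \|d\|\le2g|\vartheta|+\lambda\varepsilon/4\le C(\varepsilon+V).
$$

For small $\bar\varepsilon$, the inequality $V\le\varepsilon$ now implies $\|x\|\le1$ and $\|d\|\le\lambda/4$. By Lemma 2, for all large $t$,

$$
V\le\varepsilon\ \Longrightarrow\ \dot V\le-V/C+C\varepsilon^2 .
$$

Choose $C_3$ so large that the right side is negative at $V=C_3\varepsilon^2$, and that $\|x\|\le2\varepsilon$ implies $V\le C_3\varepsilon^2$. Take $C_3\bar\varepsilon<1$. Then, at large times, the solution cannot leave the set $\{V\le C_3\varepsilon^2\}$. By (24) it visits this set in every quiet interval. Therefore

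$$
\|x\|+|\vartheta|\le C_4\varepsilon\quad\text{for all large }t, \tag{27}
$$

where we may take $C_4\ge4$. Since $(e_p,v)=x-x_r$ and the inputs are continuous functions of the state, (a) holds with $C_*=C_4+2$.

*Step 4: a decreasing function near the target.* From now on $w=0$. For $j\in\{0,1\}$ consider the compact set

$$
\Omega_j=\{\|x\|+|\vartheta|\le C_4\varepsilon,\ \|\zeta\|\le\varepsilon\}.
$$

For small $\bar\varepsilon$ we have $|\beta|\le\beta_1$ on $\Omega_j$, and $\bar\xi(\vartheta)$ is defined there. Put

$$
y=(\xi-\bar\xi(\vartheta),\ v).
$$

By Lemma 1, $(y,\vartheta,\zeta)$ are smooth coordinates on a neighborhood of $\Omega_j$, and $\|y\|\le C\varepsilon$ on $\Omega_j$. The estimates of this step hold at every point of $\Omega_j$ and at every time.

By (11) and (17),

$$
\dot v=T(\vartheta)\big[\mu_d(x)-\mu_d(x-y)\big]+\delta+\Delta .
$$

Since $\mu_d$ is smooth and $\mu_d(0)=0$, the bracket differs from $\mu_d(y)$ by at most $C\varepsilon\|y\|$. Using (1) and (6), we obtain

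$$
\dot v=\mu_d(y)+\delta+d',\qquad \|d'\|\le C(\varepsilon\|y\|+\|\zeta\|),\qquad \|\dot x\|\le C(\|y\|+\|\zeta\|). \tag{28}
$$

Next, by (11),

$$
f(s):=\nu(\bar\xi(s),0)=\frac{\kappa\lambda}{2}\left(\frac{4G^2}{k_p^2}\sin^2\frac s2-\varepsilon^2\right).
$$

The only zeros of $f$ in $[-C_4\varepsilon,C_4\varepsilon]$ are $\pm\vartheta_\varepsilon$, and $f'(-\vartheta_\varepsilon)<0<f'(\vartheta_\varepsilon)$. We have

$$
\dot\vartheta-f(\vartheta)=\nu(x)-\nu(x-y)+\kappa\nabla V(x)^{\mathsf T}\dot x .
$$

The gradients of $D$ and $V$ vanish at the origin, so

$$
|\dot\vartheta-f(\vartheta)|\le C\varepsilon(\|y\|+\|\zeta\|). \tag{29}
$$

The first component of $y$ has derivative $v-\bar\xi'(\vartheta)\dot\vartheta$. Its second component is the true velocity, so $\delta$ satisfies the hypothesis of Lemma 2 at the point $y$. For small $\bar\varepsilon$, (9), (10), (28), (29) and Young's inequality give

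$$
\begin{aligned}
\frac d{dt}V(y)&\le-\frac\lambda4\|y\|^2+\frac4\lambda\|d'\|^2+C\|y\||\dot\vartheta|\\
&\le-\frac\lambda8\|y\|^2+C_5\big(f(\vartheta)^2+\|\zeta\|^2\big).
\end{aligned} \tag{30}
$$

By (29) again,

$$
-f(\vartheta)\dot\vartheta\le-\tfrac12f(\vartheta)^2+C\varepsilon^2(\|y\|^2+\|\zeta\|^2). \tag{31}
$$

Finally, $\sin(\psi-\psi_d)=(-1)^j\sin\zeta_2$ and $\zeta_2\sin\zeta_2\ge\zeta_2^2/2$. Hence (21), (28) and the first inequality in (20) give

$$
\frac d{dt}\,\frac{\zeta_1^2+(-1)^j\zeta_2^2}{2}\le-\frac{km_0}{2}\|\zeta\|^2+C\|\zeta\|(\|y\|+\|\zeta\|). \tag{32}
$$

Set $M=2C_5+2$ and

$$
L_j=V(y)-M\int_0^\vartheta f(s)\,ds+\frac{\zeta_1^2+(-1)^j\zeta_2^2}{2}.
$$

Add (30), $M$ times (31), and (32). For small $\bar\varepsilon$ and large $\bar k$ we obtain

$$
\dot L_j\le-\frac\lambda{16}\|y\|^2-f(\vartheta)^2-\|\zeta\|^2\qquad\text{on }\Omega_j . \tag{33}
$$

The constants $\bar\varepsilon$ and $\bar k$ are now fixed.

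*Step 5: convergence and local exponential stability.* By (22) and (27), every solution with $R(0)\in\mathcal U$ eventually stays in $\Omega_0$ or in $\Omega_1$. There $L_j$ and the vector field are bounded. By (33) and Barbalat's lemma, $y$, $f(\vartheta)$ and $\zeta$ tend to zero. The solution thus converges to one of the four points

$$
y=0,\qquad \zeta=0,\qquad \vartheta=\vartheta^*\in\{-\vartheta_\varepsilon,\vartheta_\varepsilon\},\qquad j\in\{0,1\}.
$$

Each is interior to its set $\Omega_j$ because $C_4\ge4$. Each is an equilibrium, by (21), (28) and (29). By (11) and (17), each has $v=0$ and $R^{\mathsf T}e_3=e_3$.

If $\vartheta^*=-\vartheta_\varepsilon$, then $x=x_r$ and so $p=p_r$. In that case $F(x_r)=T(\vartheta_\varepsilon)ge_3$, and (13) and (14) give $b_d=R_rHe_3=R_rr$. If also $j=0$, then $Rr=R_rr$ and $Re_3=R_re_3$, so $R=R_r$.

Near any of the four equilibria, use the coordinates $Z=(y,\vartheta-\vartheta^*,\zeta)\in\mathbb R^9$ and write the closed loop as $\dot Z=X(t,Z)$. The function $L_j$ has a critical point at $Z=0$, with Hessian

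$$
Q=\operatorname{diag}\big(\nabla^2V(0),\ -Mf'(\vartheta^*),\ 1,\ (-1)^j\big).
$$

By (9), $\nabla^2V(0)$ is positive definite. Since $f'(\vartheta^*)\ne0$, inequality (33) gives a number $\gamma>0$, which may depend on $\varepsilon$, such that

$$
\nabla L_j(Z)^{\mathsf T}X(t,Z)\le-\gamma\|Z\|^2 \tag{34}
$$

for all $t$ and all $Z$ in a fixed neighborhood of zero.

At $(p_r,0,R_r)$ the matrix $Q$ is positive definite, so (34) gives local exponential stability, uniformly in the initial time. This proves (b). At each of the other three equilibria there is a vector $q$ with $q^{\mathsf T}Qq<0$.

*Step 6: the exceptional set is null.* Let Assumption 3 hold, and fix one of those three equilibria. We use the standard cone argument from stable manifold theory. In (34), replace $Z$ by $sZ$, divide by $s^2$ and let $s\to0$. This gives

$$
Z^{\mathsf T}Q\,\partial_ZX(t,0)\,Z\le-\gamma\|Z\|^2\qquad\text{for all }t\text{ and }Z .
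$$

The field $X$ is affine in $\delta$, with smooth time-independent coefficients. By (6) and Assumption 3, $\partial_ZX$ is therefore continuous at $Z=0$ uniformly in $t$. Choose a closed ball $B$ about zero on which $\|Q(\partial_ZX(t,Z)-\partial_ZX(t,0))\|\le\gamma/2$ for all $t$. By the mean value formula, the difference $Y$ of two solutions lying in $B$ satisfies

$$
\frac d{dt}\,Y^{\mathsf T}QY\le-\gamma\|Y\|^2 . \tag{35}
$$

For $n\in\mathbb N$, let $\mathcal S_n$ be the closed set of states at time $n$ whose solutions stay in $B$ for all $t\ge n$. Suppose that two points of $\mathcal S_n$ differ by a nonzero multiple of $q$. Then $Y^{\mathsf T}QY$ is negative at time $n$ and nonincreasing, so $\|Y\|$ is bounded away from zero. By (35), $Y^{\mathsf T}QY\to-\infty$, which is impossible in $B$. Every line parallel to $q$ therefore meets $\mathcal S_n$ in at most one point. By Fubini's theorem, $\mathcal S_n$ is null.

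The solution map from time $0$ to time $n$ is a $C^1$ diffeomorphism onto an open set, so the preimage of $\mathcal S_n$ is null. Every solution converging to the chosen equilibrium starts in one of these countably many preimages. The set $\{R(0)\notin\mathcal U\}$ is null too. By (b), all remaining solutions converge to $(p_r,0,R_r)$. The basin of this equilibrium is open, by uniform local exponential stability and continuous dependence on initial conditions. This proves (c). ∎

## 4 Scope of the Result

Assumption 1, the magnetometer and the word "almost" cannot be removed from Theorem 1(c), even if an accelerometer and controller states are allowed. Both obstructions are standard, and we record them for completeness.

**Proposition 1.** *Let $w=0$, and let $\delta$ be time-independent and satisfy (6). Consider a time-invariant controller with state in $\mathbb R^N$, $N\ge0$, driven by $p$, $v$, $b$ and the accelerometer signal $R(\dot v-ge_3)$. Suppose that the closed-loop vector field is locally Lipschitz.*

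*(i) If $r$ is vertical, or if $b$ is not used, no closed-loop equilibrium is asymptotically stable.*

*(ii) In every case, no closed-loop equilibrium is globally asymptotically stable.*

**Proof.** At an equilibrium, $v=0$, $\omega=0$, $\delta=0$ and $u_tR^{\mathsf T}e_3=ge_3$. In case (i), replacing $R$ by $R\exp(sS(e_3))$ changes neither $R^{\mathsf T}e_3$ nor any signal used by the controller. The equilibrium therefore lies on a circle of equilibria. For (ii), the basin of an asymptotically stable equilibrium is contractible, whereas $\mathbb R^{6+N}\times SO(3)$ is not (Bhat and Bernstein, 2000). ∎

**An aerodynamic example.** Roberts and Tayebi (2011) simulate the model

$$
\delta_a=-\|v_a\|R^{\mathsf T}KRv_a,\qquad v_a=v-v_w,
$$

which lies outside the hypotheses of their theorem. Here $v_w$ is the wind, and $K$ is symmetric with eigenvalues in $[\underline d,\bar d]$, $\underline d>0$. In still air, $\delta_a$ is $C^1$ and satisfies (6) with $c=\bar d$, so all of Theorem 1 applies.

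Now let $v_w(t)$ be continuous with $\|v_w\|\le\bar v$, where $\bar v>0$, and put $\ell=2\bar d/\underline d$. If $\|v_a\|\ge\ell\bar v$, then $\|v_a\|\le2\|v\|$ and

$$
v^{\mathsf T}\delta_a\le-\underline d\|v_a\|^3+\bar d\,\bar v\|v_a\|^2\le0 .
$$

Let $\rho\in[0,1]$ be a continuous function of $\|v_a\|$ that vanishes below $\ell\bar v$ and equals one above $2\ell\bar v$. Then $\delta=\rho\,\delta_a$ satisfies (6) with $c=4\bar d$, and $w=(1-\rho)\delta_a$ has norm at most $4\bar d\ell^2\bar v^2$. Theorem 1(a) therefore covers every wind light enough that $32\bar d\ell^2\bar v^2\le\lambda\varepsilon$.

**Limitations.**

- The condition $k_p+k_v<G$ is more restrictive than the condition $k_p+k_v<g$ of Roberts and Tayebi. For the field in their example, $G=g/\sqrt{10}$.
- The heading follows $\kappa V(x)$ during the transient. The angular velocity is bounded on each solution of Theorem 1(a), but not uniformly over initial conditions.
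- Two unstable equilibria have positions within $4\varepsilon$ of $p_r$. The neighborhood of local exponential stability and the decay rate given by the proof shrink with $\varepsilon$. A larger perturbation may cause a full turn of the thrust about the field line before the vehicle returns.
- We have not optimized $\bar\varepsilon$ and $\bar k$, and we report no simulations. Torque dynamics, sensor errors and moving references are not treated.

## 5 Conclusion

A VTOL UAV with thrust and angular velocity inputs can be brought to a prescribed hover position and heading by a smooth memoryless function of its GPS and magnetometer signals. For a known nonvertical field and an unknown $C^1$ dissipative drag with a known growth bound, one choice of gains gives almost global asymptotic stability and local exponential stability. Compared with the theorem of Roberts and Tayebi (2011), the gains no longer depend on the initial condition, and the filter, the accelerometer and the noncollinearity condition along the trajectory are no longer needed. Whether a memoryless law can give the same guarantee with a wide region free of full turns remains open.
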